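# Efficient Estimation of Short-term and Long-term Hazard Ratios with a Nearly Linear Number of Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Yang–Prentice model gives each covariate a short-term and a long-term hazard ratio, and so allows hazards to cross. Diao, Zeng and Yang (2013) established consistency, asymptotic normality and efficiency of its nonparametric maximum likelihood estimator (NPMLE) for a fixed number $p$ of covariates. We let $p$ grow with the sample size $n$ and assume no sparsity. The NPMLE is consistent whenever $p/n\to0$. If $p\le n^\alpha$ for some $\alpha<1$, the estimated coefficients and baseline function have a joint linear expansion with the efficient influence function, apart from a deterministic bias of order at most $p/n$. The NPMLE is therefore efficient when $p^2/n\to0$, and an example shows that this condition is sharp. An explicit combination of subsample NPMLEs removes the bias and is efficient for any given $\alpha<1$. The covariates may be unbounded, internal and of unbounded variation, and their support need not contain zero.

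## 1. Introduction

Under the regression model of Cox (1972), a subject with covariates $X\in R^p$ has hazard $\lambda(t)e^{\beta^TX}$. Hazard ratios are then constant, which excludes a treatment that does harm early and good later, or a genetic variant that acts only in old age. Yang and Prentice (2005) allowed for such effects through the model

$$\lambda(t\mid X)=\frac{\lambda(t)}{e^{-\beta^TX}S(t)+e^{-\gamma^TX}F(t)},\tag{1}$$

where $S=e^{-\Lambda}=1-F$ and $\Lambda=\int\lambda$ is unspecified. The hazard ratio moves from $e^{\beta^TX}$ at the origin towards $e^{\gamma^TX}$. Proportional hazards is the case $\beta=\gamma$, and proportional odds is the case $\gamma=0$.

Diao, Zeng and Yang (2013), henceforth DZY, introduced time-dependent covariates into (1) and studied the NPMLE. Their main theorem gives a joint Gaussian limit for the coefficients and $\Lambda$, with efficient variance for the coefficients. It concerns a fixed number of bounded external covariates of bounded variation, with zero in their support. Genetic studies, which motivated that work, often call for adjustment for many markers, each contributing two coefficients. It is then important to know how large $p$ may be.

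The classical theory of NPMLEs for censored data keeps $p$ fixed (Murphy, Rossini and van der Vaart, 1997; Zeng and Lin, 2007). For the Cox model, Xia, Nan and Li (2021) obtained normal limits for a debiased lasso under conditions that force $p=o(\sqrt n)$. Ye, Zhang and Zhou (2022) showed that the usual theory fails when $p$ is proportional to $n$. In parametric problems the threshold $p^2/n\to0$ goes back to Portnoy (1988). Lin et al. (2024) found it for general Z-estimators, and proved that the jackknife is valid up to roughly $p=n^{2/3}$. Higher-order corrections reach nearly linear dimension for smooth functionals of means, covariance operators and similar parameters (Koltchinskii, 2022; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026).

None of these results covers (1) with growing $p$. Its likelihood is not concave, and $\Lambda$ cannot be profiled out explicitly because it also appears inside the hazard ratio. We extend the theorem of DZY to $p\le n^\alpha$ for every $\alpha<1$, simultaneously for all coefficients and the whole baseline function. Throughout this range, the only first-order departure from the efficient Gaussian approximation is a bias, which can be removed without increasing the asymptotic variance.

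Section 2 defines the estimators, and Section 3 states the conditions and results. Section 4 gives two analytic examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Models and Inference

Let $O_i=(Y_i,\Delta_i,X_i(\cdot))$, $i=1,\dots,n$, be independent and identically distributed. Here $Y_i\le\tau$ is the follow-up time and $\Delta_i$ is the failure indicator. Put $N_i(t)=\Delta_iI(Y_i\le t)$ and $R_i(t)=I(Y_i\ge t)$, and set $X_i(t)=0$ for $t>Y_i$. Write $\theta=(\beta,\gamma)$ and $\phi=(\theta,\Lambda)$. Let $W_i(t)$ be the $2\times2p$ matrix with $W_i(t)\theta=(\beta^TX_i(t),\gamma^TX_i(t))^T$, and define

$$g(u,L)=-\log\{e^{-u_1}e^{-L}+e^{-u_2}(1-e^{-L})\}.$$

The model states that $N_i$ has compensator $\int_0^tR_i(s)\exp[g\{W_i(s)\theta,\Lambda(s)\}]\,d\Lambda(s)$.

Throughout, the index $k$ runs over subjects with $\Delta_k=1$. For a step function $\Lambda$ with jumps $y_k/n$ at the $Y_k$, the log-likelihood of DZY, divided by $n$, is up to a constant

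$$\ell_n(\phi)=\frac1n\sum_k\Big[g\{W_k(Y_k)\theta,\Lambda(Y_k)\}+\log y_k-\frac{y_k}n\sum_{i=1}^nR_i(Y_k)e^{g\{W_i(Y_k)\theta,\Lambda(Y_k)\}}\Big].\tag{2}$$

The NPMLE $\hat\phi_n$ is any global maximizer over $y_k>0$ and $\theta$ in a compact set $\Theta$. It exists because $|g(u,L)|\le|u|$ for $L\ge0$, where $|\cdot|$ is the Euclidean norm.

To correct its bias, fix an integer $J\ge1$. After discarding a bounded number of subjects, assume that $1,\dots,J$ divide $n$. For each $j\le J$, split the sample into $j$ equal blocks, without reference to the data. Let $\bar\phi_j$ be the average of the $j$ block NPMLEs, and define

$$\hat\phi_{n,J}=\sum_{j=1}^J(-1)^{j-1}\binom Jj\bar\phi_j.\tag{3}$$

Thus $\hat\phi_{n,1}=\hat\phi_n$ and $\hat\phi_{n,2}=2\hat\phi_n-\bar\phi_2$. This is a generalized jackknife (Schucany, Gray and Owen, 1971). Dhaene and Jochmans (2015) used split-sample versions for panel data, and Koltchinskii (2022) combined sample sizes in high dimensions.

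We consider functionals $c(\phi)=v^T\theta$ with $|v|=1$, and $c(\phi)=\Lambda(t)$. Let $\hat\phi^{(i)}$ be the NPMLE without subject $i$. The asymptotic covariance for two functionals $c,c'$ is estimated by

$$\hat\Sigma(c,c')=n\sum_{i=1}^nc(\hat\phi_n-\hat\phi^{(i)})\,c'(\hat\phi_n-\hat\phi^{(i)}).\tag{4}$$

## 3. Asymptotic Properties

Let $\phi_0=(\theta_0,\Lambda_0)$ be the true value, and put $\|\phi\|=|\theta|+\sup_{t\le\tau}|\Lambda(t)|$. The dimension $p$, the set $\Theta$, the vector $\theta_0$ and the law of the data may depend on $n$. The function $\Lambda_0$, the time $\tau$ and the constant $K$ below do not.

**(C1)** $\Lambda_0$ is continuous and strictly increasing on $[0,\tau]$, with $\Lambda_0(0)=0$, and $P(Y\ge\tau)\ge1/K$. The process $X$ is predictable. With $\eta(t)=g\{W(t)\theta_0,\Lambda_0(t)\}$, the process $M=N-\int_0^\cdot Re^\eta d\Lambda_0$ is a martingale.

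**(C2)** $E\exp[\{v^TX(t)\}^2/K^2]\le2$ for every $t$ and every unit vector $v$.

**(C3)** $\Theta$ lies in the ball of radius $K$ about zero and contains the ball of radius $1/K$ about $\theta_0$.

Two further conditions express identifiability and positive information. Define

$$\mu(t;\theta,L)=E[R(t)e^{g\{W(t)\theta,L\}}],\quad \mu_0(t)=\mu\{t;\theta_0,\Lambda_0(t)\},\quad d\nu=\mu_0\,d\Lambda_0,$$

and let $E_tU=E\{R(t)e^{\eta(t)}U(t)\}/\mu_0(t)$. Let $\Lambda_\theta$ solve

$$\Lambda_\theta(t)=\int_0^t\lambda_\theta\,d\Lambda_0,\qquad\lambda_\theta(t)=\mu_0(t)/\mu\{t;\theta,\Lambda_\theta(t)\}.$$

This is the baseline that reproduces the true marginal failure rate under $\theta$, a construction familiar from transformation models (Dabrowska, 2006). With $\omega(z)=e^z-1-z$, the Kullback–Leibler divergence between the true model and $(\theta,\Lambda_\theta)$ is

$$\mathcal D(\theta)=\int_0^\tau E_t\,\omega\{g(W\theta,\Lambda_\theta)+\log\lambda_\theta-\eta\}\,d\nu.$$

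Let $Z(t)$ and $V(t)$ be the derivatives of $g\{W(t)\theta,L\}$ in $\theta$ and $L$ at $(\theta_0,\Lambda_0(t))$. The score in the direction $\mathbf h=(v,h)\in R^{2p}\times L_2(\Lambda_0)$ is $\int\sigma_{\mathbf h}dM$, and the information is $\mathcal I$, where

$$\sigma_{\mathbf h}(t)=Z(t)^Tv+V(t)\int_0^th\,d\Lambda_0+h(t),\qquad\mathcal I[\mathbf h,\mathbf h']=\int_0^\tau E_t(\sigma_{\mathbf h}\sigma_{\mathbf h'})\,d\nu.$$

**(C4)** For every $\delta>0$ there is $\kappa(\delta)>0$, free of $n$, such that $\mathcal D(\theta)\ge\kappa(\delta)$ when $\theta\in\Theta$ and $|\theta-\theta_0|\ge\delta$.

**(C5)** $\mathcal I[\mathbf h,\mathbf h]\ge|v|^2/K$ for every $\mathbf h=(v,h)$.

For a model that does not change with $n$, (C4) follows from identifiability, since $\mathcal D$ is continuous. Condition (C5) then says that the efficient information is nonsingular. The following lemma verifies both conditions uniformly in the dimension.

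**Lemma 1.** *Assume (C1)–(C3). Suppose that*

$$P\{Y\ge t,\ X(t)\in\cdot\,\}\ge\pi(t)\,\Pi(\cdot),\qquad0<t\le t_1,$$

*where $t_1>0$ and the measurable function $\pi>0$ are free of $n$, and $\Pi$ is a law on $R^p$ with covariance matrix at least $I/K$. Then (C4) and (C5) hold, after enlarging $K$.*

*Remark 1.* For time-invariant covariates it suffices that $\operatorname{cov}(X\mid Y\ge\tau)\ge I/K$. Zero need not be in the support. This matters because (1) is not invariant under shifts of $X$, and centered codings such as $\pm1/2$ exclude zero.

**Theorem 1.** *Under (C1)–(C5), if $p/n\to0$, then $\|\hat\phi_n-\phi_0\|\to0$ almost surely.*

By (C5) and inequality (A.2) below, $\mathcal I$ is an inner product equivalent to the usual one. Each functional $c$ therefore has a representer $\mathbf h_c$, with $\mathcal I[\mathbf h_c,(v,h)]=c(v,\int_0^\cdot h\,d\Lambda_0)$ for all $(v,h)$. Its efficient influence function (Bickel et al., 1993) is

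$$\psi_c(O)=\int_0^\tau\sigma_{\mathbf h_c}dM.$$

The variance of $\psi_c$ is the information bound when all $2p$ coefficients and $\Lambda$ are unknown. We call an estimator efficient if it is asymptotically linear with this influence function.

Let $\mathcal C$ consist of all evaluations $\Lambda(t)$, $t\le\tau$, together with at most $n^K$ nonrandom unit contrasts $v^T\theta$. For $K\ge2$ it can include every coefficient and every normalized difference $\beta_j-\gamma_j$.

**Theorem 2.** *Assume (C1)–(C5) and $p\le n^\alpha$ for some $\alpha<1$.*

*(a) The NPMLE is unique with probability tending to one, and $|\hat\theta_n-\theta_0|=O_P(\sqrt{p/n})$.*

*(b) There are $\epsilon>0$ and a nonrandom $b_n$ with $\|b_n\|=O(p/n)$ such that*

$$\sup_{c\in\mathcal C}\Big|\sqrt n\,c(\hat\phi_n-\phi_0-b_n)-\frac1{\sqrt n}\sum_{i=1}^n\psi_c(O_i)\Big|=O_P(n^{-\epsilon}).\tag{5}$$

*In particular, the NPMLE is efficient if $p^2/n\to0$.*

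*(c) Suppose that $\mathcal C$ contains a fixed number $d$ of contrasts and that the covariances $E\psi_c\psi_{c'}$ converge. Then $\{\sqrt n\,c(\hat\phi_n-\phi_0-b_n):c\in\mathcal C\}$ converges weakly in $R^d\times\ell^\infty[0,\tau]$ to a centered Gaussian process with the limiting covariance.*

*Remark 2.* For a fixed model, integration by parts turns (c) into the weak convergence in Theorem 2 of DZY. Their proof uses a Z-estimation theorem for fixed Donsker classes. We instead write the likelihood equations as a forward and a backward integral equation, and determine the effect of deleting one subject on their solution. This controls the fluctuations even when the bias is much larger than $n^{-1/2}$.

**Theorem 3.** *Assume (C1)–(C5) and $p\le n^\alpha$ with $\alpha<1-1/(2J)$. Then (5) and Theorem 2(c) hold with $\hat\phi_{n,J}$ in place of $\hat\phi_n$ and with $b_n=0$. Thus $\hat\phi_{n,J}$ is efficient. Moreover, $\hat\Sigma(c,c')-E\psi_c\psi_{c'}\to0$ in probability for any nonrandom sequences $c,c'\in\mathcal C$.*

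*Remark 3.* The choice $J=2$ covers $\alpha<3/4$, the choice $J=3$ covers $\alpha<5/6$, and every $\alpha<1$ is covered by some $J$. The proofs of Theorems 1–3 do not use the block form of $W$. They therefore also apply when $\theta$ is confined to a linear subspace and (C3)–(C5) are read in that subspace. This includes the Cox and proportional odds models.

## 4. Examples

### 4.1 Sharpness of the condition $p^2/n\to0$

Consider a two-arm trial with treatment-specific covariates. Let $X_1,\varepsilon_2,\dots,\varepsilon_p$ be independent fair signs, and let $X_j=\sqrt2\,I(X_1=1)\varepsilon_j$ for $j\ge2$, where subscripts now denote coordinates. Take $\theta_0=0$, $\Lambda_0(t)=t$, censoring at $\tau$ only, and $\Theta$ the unit ball. Lemma 1 shows that all the conditions hold. The target is the weighted treatment effect

$$c(\phi)=\int_0^\tau e^{-t}\{e^{-t}\beta_1+(1-e^{-t})\gamma_1\}\,dt.$$

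**Theorem 4.** *In this example, if $p\to\infty$ and $p\le n^\alpha$ with $\alpha<1$, then $c(b_n)=\{\kappa_0+o(1)\}p/n$ for a constant $\kappa_0\ge3/(e^\tau-1)$. Hence $\sqrt n\,c(\hat\phi_n-\phi_0)$ has a normal limit with mean $\kappa_0a$ if $p/\sqrt n\to a<\infty$. It tends to infinity in probability if $p/\sqrt n\to\infty$.*

### 4.2 The need for an identifiability condition

Take $p=1$, $\Lambda_0(t)=t$ and censoring at $\tau>\log2$. Let $X(t)=\varepsilon\max\{0,\log(e^t-1)\}$, where $\varepsilon$ is Bernoulli$(1/2)$. This covariate is bounded, monotone and nondegenerate, and has the zero path in its support. Whenever $X(t)\ne0$ we have $e^{X(t)}=F(t)/S(t)$. Hence $(\beta,\gamma)=(0,0)$ and $(-1,1)$ both give the hazard 1.

The conditions in the arXiv version of DZY therefore do not imply their Lemma 1, whose proof uses nondegeneracy of $X(0)$. Some condition such as (C4) is needed even for fixed $p$.

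## 5. Discussion

In model (1), the NPMLE has efficient fluctuations up to nearly linear dimension, but its centering can fail once $p$ is of order $\sqrt n$. The correction (3) needs $J(J+1)/2$ fits of the original model and no formula for the bias.

We have kept a bounded parameter set and a study end with a positive probability of being at risk. The distribution theory does not cover dimensions such as $n/\log n$, and the exponent $1-1/(2J)$ is shown to be sharp only for $J=1$. The results are asymptotic and concern global maximizers of (2). In finite samples the corrected baseline need not be monotone, and we have not studied how $J$ should be chosen in practice.

## APPENDIX

A change of time scale lets us assume $\Lambda_0(t)=t$. Write $P_n$ for the empirical measure, $\bar N=P_nN$, $r=\sqrt{p/n}$ and $W_{ik}=\Delta_kW_i(Y_k)$. We take $r$ to be small.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. Following usage in random matrix theory, $U\prec U'$, or $U=O_\prec(U')$, means that $|U|\le n^\epsilon U'$ w.o.p. for every $\epsilon>0$. Such bounds are preserved under maxima over polynomially many indices. Constants depend only on those in the conditions, on $\alpha$, and on the orders and exponents involved. In particular, the bounds can be applied to one model at several sample sizes.

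Every partial derivative of $g$ in $(u,L)$ or $(u,e^{-L})$ is bounded by $Ce^{C|u|}$ for $L\ge0$. Hence $\mu$ is bounded and Lipschitz in $(\theta,e^{-L})$. Also $\mu\ge1/C$, since $P(Y\ge\tau)^2\le\mu\,Ee^{-g}$.

For predictable $U\ge0$ we have $E\{\Delta U(Y)\}=\int E_tU\,d\nu\le C\sup_t\{EU(t)^2\}^{1/2}$. So $W_{ii}v$ is sub-Gaussian, uniformly over unit $v$. Given all subjects except $i$, each $W_{ik}v$ is sub-Gaussian. Given $O_k$, the $W_{ik}v$ with $i\ne k$ are independent and sub-Gaussian.

Let $(w_i)_{i\le n}$ be the array $(W_{ii})_i$ or any one of the arrays $(W_{ik})_i$. Then w.o.p., for all unit $v$ and all index sets $I$,

$$\sum_{i\le n}|w_iv|^2\le Cn,\qquad\sum_{i\in I}|w_iv|^2\le C(p+|I|\log^2n).\tag{A.1}$$

For independent terms this follows from $E\exp(\sum_{i\in I}|w_iv|^2/C)\le2^{|I|}$, a $1/4$-net of the sphere with $9^{2p}$ points, and a union bound over the at most $n^{|I|}$ sets of each size. The first inequality needs only one set. The exceptional term $i=k$ is covered by the diagonal array. In particular, $\max\|W_{ik}\|\prec\sqrt p$.

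We also use a smooth upper bound for the likelihood. Let $B=\{\log(1/r)\}^{2/3}$. Let $\chi:R^2\to[0,1]$ be smooth, equal to 1 for $|u|\le1$ and to 0 for $|u|\ge2$. Define

$$f=\chi(u/B)\,g+\{1-\chi(u/B)\}\log(e^{u_1}+e^{u_2}),\qquad q=\chi(u/B)\,e^g.$$

For $L\ge0$ we have $f\ge g$, $q\le e^g$ and $|f|\le|u|+1$. Both functions are smooth for $L\ge-e^{-4B}$. There $q$, and each derivative of $f$ or $q$, is bounded by $e^{CB}=r^{-o(1)}$. Replacing $(g,e^g)$ by $(f,q)$ changes the population quantities below by $O(e^{CB-B^2/C})$, which is smaller than every power of $r$.

Put $\bar q(t;\theta,L)=P_n[R(t)q\{W(t)\theta,L\}]$, $\bar q_k=\bar q\{Y_k;\theta,\Lambda(Y_k)\}$ and $f_k=f\{W_{kk}\theta,\Lambda(Y_k)\}$. Then

$$\ell_n^\circ(\phi)=n^{-1}\sum_k(f_k+\log y_k-y_k\bar q_k)\ \ge\ \ell_n(\phi),$$

with equality if $\max_{i,k}|W_{ik}\theta|\le B$.

### A.1. Proof of Lemma 1

Since $\mathcal I[\mathbf h,\mathbf h]\ge\int(E_t\sigma_{\mathbf h})^2d\nu$, and $|E_tZ|+|E_tV|\le C$, Gronwall's inequality gives

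$$\|h\|_{L_2}\le C\big(|v|+\mathcal I[\mathbf h,\mathbf h]^{1/2}\big).\tag{A.2}$$

This uses only (C1)–(C3). The laws $\Pi$ are uniformly sub-Gaussian, by the hypothesis at $t_1$. So any fixed number of bounded projections of them converge along a subsequence, together with their polynomial and exponential moments.

*Condition (C4).* Suppose that $\mathcal D(\theta)\to0$ along a sequence of models and parameters with $|\theta-\theta_0|\ge\delta$. Pass to a subsequence on which the law of $(W\theta,W\theta_0)$ under $\Pi$ converges to that of some $(u,u^0)\in R^4$. The functions $\lambda_\theta$ lie in $[1/C,C]$. We may thus assume that they converge weakly in $L_2$ to some $\lambda$, and that $\Lambda_\theta\to\Lambda=\int\lambda$ uniformly.

Bound $\mathcal D(\theta)$ below using $\pi(t)\Pi$. After the expectation is taken, the integrand is a convex function of $\lambda_\theta(t)$ whose coefficients converge uniformly. Weak lower semicontinuity yields

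$$\lambda(t)e^{g\{u,\Lambda(t)\}}=e^{g(u^0,t)}\tag{A.3}$$

for almost every $t\le t_1$ and every support point $(u,u^0)$. Hence $\lambda$ has a smooth version, for which (A.3) holds on all of $[0,t_1]$. At $t=0$ it shows that $u_1-u_1^0$ is constant.

Let $\rho$ and $\tilde\rho$ be the functions (A.3) at two support points. Since $\partial_Lg=1-e^{g-u_2}$, differentiating either side gives

$$\{\log(\rho/\tilde\rho)\}'=e^{-\tilde u_2}\tilde\rho-e^{-u_2}\rho=e^{-\tilde u^0_2}\tilde\rho-e^{-u^0_2}\rho.$$

If $\rho/\tilde\rho$ is not constant, linear independence gives $u_2=u_2^0$ and $\tilde u_2=\tilde u_2^0$. If it is constant, both expressions vanish and $u_2-\tilde u_2=u_2^0-\tilde u_2^0$. In either case $u-u^0$ is the same at both points. But its two variances sum to at least $\delta^2/K$, a contradiction.

*Condition (C5).* Suppose that $\mathcal I[\mathbf h,\mathbf h]\to0$ with $|v|=1$. By (A.2), the functions $h$ are bounded in $L_2$. Repeat the compactness argument, with $(u^0,z)$ the limit of $(W\theta_0,Wv)$ and $H$ the limit of $\int_0^\cdot h$. With $\varrho=e^{u_2^0-u_1^0}$, the vanishing of the limiting score integrand reads

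$$\varrho(z_1+H+H')+(e^t-1)(z_2+H')-H=0,\qquad0\le t\le t_1.\tag{A.4}$$

At $t=0$ we obtain $z_1=-H'(0)$, a constant. If two support points had different values of $z_2$, subtraction would give $z_1+H+H'=a(e^t-1)$ with $a\ne0$. Then $H=ae^t/2+a'+a''e^{-t}$, and $e^{2t}$ would have coefficient $a/2\neq0$ in (A.4). So $z$ is constant, although its variances sum to at least $1/K$. This is again a contradiction. ∎

### A.2. Proof of Theorem 1

*Step 1: uniform laws.* We claim that w.o.p. each of

$$|\bar q(Y_k;\theta,L)-\mu(Y_k;\theta,L)|,\qquad\Big|\int_0^t\varphi[\mu\{s;\theta,\Lambda(s)\}]\,d(\bar N-\nu)(s)\Big|,$$

$$|P_n\Delta f\{W(Y)\theta,\Lambda(Y)\}-P\Delta g\{W(Y)\theta,\Lambda(Y)\}|$$

is at most $r^{1/2}$. The claim is simultaneous in $k$, $t$, $\theta\in\Theta$, $L\ge0$ and nondecreasing $\Lambda\ge0$, for $\varphi(y)=\log y$ and $\varphi(y)=1/y$.

Take $r$-nets for $\theta$, $e^{-L}$ and $t$. Monotone functions into $[0,1]$ can be covered by $\exp(C/\delta)$ brackets of $L_1(\nu)$-size $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to $e^{-\Lambda}$ with $\delta=r^{2/3}$, and choose a representative of each bracket. The logarithm of the total number of choices is at most $Cp\log(1/r)+Cr^{-2/3}\le Cnr^{4/3}$.

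All summands are sub-Gaussian with constant $e^{CB}$. For $\bar q$, we condition on $O_k$ and set the $k$th term aside. By Hoeffding's inequality, the deviations at the chosen points are at most $e^{CB}r^{2/3}$, and the brackets and time cells have empirical size at most $Cr^{2/3}$. The exceptional probability is at most $Cn\exp(-nr^{4/3})\le Cn\exp(-n^{1/3})$. The Lipschitz bounds and (A.1) extend this to all arguments. Since $e^{CB}r^{2/3}=o(r^{1/2})$, the claim follows.

*Step 2: curvature.* Gronwall's inequality gives $\sup|\Lambda_\theta-\Lambda_0|+\sup|\lambda_\theta-1|\le C|\theta-\theta_0|$. A Taylor expansion and (C2) then give

$$\mathcal D(\theta)=\tfrac12\mathcal I[\mathbf h,\mathbf h]+O(|\theta-\theta_0|^3),\qquad\mathbf h=(\theta-\theta_0,\lambda_\theta-1).$$

By (C4) and (C5), $\mathcal D(\theta)\ge|\theta-\theta_0|^2/C$ on all of $\Theta$.

*Step 3: likelihood comparison.* Define $\ell^*=P\Delta\{\eta(Y)-\log\mu_0(Y)-1\}$ and

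$$\mathcal D(\theta,\Lambda)=\int(\log E_te^\zeta-E_t\zeta)\,d\nu,\qquad\zeta=g(W\theta,\Lambda)-\eta.$$

This quantity is nonnegative and Lipschitz in $\Lambda$ for the supremum norm, and $\mathcal D(\theta,\Lambda_\theta)=\mathcal D(\theta)$. With $\varrho_k=y_k\bar q_k$, Step 1 gives, uniformly in $\phi$,

$$\ell^\circ_n(\phi)=\ell^*-\mathcal D(\theta,\Lambda)-n^{-1}\sum_k\omega(\log\varrho_k)+O(r^{1/2}).\tag{A.5}$$

The function $\Lambda^\dagger=\int_0^\cdot d\bar N/\mu_0$ satisfies $\sup|\Lambda^\dagger-\Lambda_0|\prec n^{-1/2}$. Conditioning on $O_k$ and using Rosenthal's inequality gives $P_n\{R(t)e^{\eta(t)}\}-\mu_0(t)\prec n^{-1/2}$ at every $t=Y_k$. Thus $\ell_n(\theta_0,\Lambda^\dagger)=\ell^*+O_\prec(n^{-1/2})$.

Take any $\phi$ with $\ell_n^\circ(\phi)\ge\ell_n(\theta_0,\Lambda^\dagger)$. Both subtracted terms in (A.5) are then $O(r^{1/2})$. Because $\omega(\log\varrho)\ge(\sqrt\varrho-1)^2$, it follows that

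$$n^{-1}\sum_k\big|y_k-1/\mu\{Y_k;\theta,\Lambda(Y_k)\}\big|\le Cr^{1/4}.$$

By Step 1, $\Lambda$ satisfies the equation defining $\Lambda_\theta$ with error $O(r^{1/4})$. Gronwall's inequality gives $\sup|\Lambda-\Lambda_\theta|\le Cr^{1/4}$, and hence $\mathcal D(\theta)\le Cr^{1/4}$. By Step 2, w.o.p.,

$$\|\phi-\phi_0\|+n^{-1}\sum_k|y_k-1/\mu_0(Y_k)|\le Cr^{1/8}.\tag{A.6}$$

This applies to every maximizer of $\ell_n$ or of $\ell_n^\circ$. The Borel–Cantelli lemma completes the proof. ∎

### A.3. Proof of Theorem 2

Now $r\le n^{-(1-\alpha)/2}$, and $\max|W_{ik}\theta_0|\le B/2$ w.o.p. Several devices below have antecedents. Slud and Vonta (2004) studied an NPMLE through an adjoint system. The use of two norms is in the spirit of collectively compact approximation (Anselone, 1971). Leave-one-out analysis in high dimensions was used by El Karoui et al. (2013), and Step 5 is a moment form of the argument of Efron and Stein (1981).

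*Step 1: the likelihood equations.* Let $\nabla=(\partial_\theta,\partial_L)$. An interior stationary point of $\ell_n^\circ$ satisfies

$$\sum_k(\partial_\theta f_k-y_k\partial_\theta\bar q_k)=0,\quad y_k=\frac1{\bar q_k-\Gamma(Y_k)},\quad\Gamma(t)=\frac1n\sum_{k:Y_k\ge t}(\partial_Lf_k-y_k\partial_L\bar q_k).\tag{A.7}$$

Let $\mathbb X$ be the space of triples $x=(\theta,\Lambda,\Gamma)$, where $\Lambda$ and $\Gamma$ have bounded variation and are right- and left-continuous, respectively. Put $\|x\|=|\theta|+\sup|\Lambda|+\sup|\Gamma|$. Let $\|x\|_V$ be $\|x\|$ plus the two total variations, and let

$$\|x\|_*=\|x\|+\sqrt r\,\|x\|_V,\qquad x_0=(\theta_0,\Lambda_0,0),\qquad\mathcal U=\{x:\|x-x_0\|_*\le r^{1/10}\}.$$

For $(a,b,y)\in R^{2p}\times R\times R$, define $\mathcal E_t(a,b,y)=(a,\ yI(t\le\cdot),\ bI(t\ge\cdot))\in\mathbb X$. Regard $y_k$ as the function of $x$ given in (A.7). The equations become $\mathcal Lx=\mathcal G_n(x)$, where

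$$\mathcal Lx=(0,\Lambda,\Gamma),\qquad\mathcal G_n(x)=n^{-1}\sum_k\mathcal E_{Y_k}(\nabla f_k-y_k\nabla\bar q_k,\ y_k).$$

Let $\mathcal K$ be the formal derivative of $\mathcal G_n$ at $x_0$, with $(P_n,f,q)$ replaced by $(P,g,e^g)$. Put $\mathcal A=\mathcal L-\mathcal K$ and

$$\Upsilon(t)=(Z-E_tZ,\ V-E_tV,\ 1/\mu_0)(t),\qquad\xi(O)=\int_0^\tau\mathcal E_t\Upsilon(t)\,dM(t).$$

The variables $v^T\xi_1$ for unit $v$, $\sup|\xi_2|$ and $\sup|\xi_3|$ have bounded moments of every order. The following properties are verified in A.6.

**(P1)** $\mathcal A$ is invertible, and $\mathcal A^{-1}$ has norm at most $C$ for both $\|\cdot\|$ and $\|\cdot\|_V$. With $\psi=\mathcal A^{-1}\xi$, we have $c(\psi)=\psi_c$. Moreover, $\psi_\Lambda(t)=\xi_2(t)+\int_0^th(s)ds$, where $h(s)$ is a nonrandom linear functional of $\psi$, bounded by $C\|\psi\|$.

**(P2)** Uniformly in $x\in\mathcal U$, $z\in\mathbb X$ and $k$,

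$$|\bar q_k-\mu_0(Y_k)|+|\nabla\bar q_k-\nabla\mu(Y_k;\theta_0,Y_k)|\prec r+\|x-x_0\|,$$

$$\|\{D\mathcal G_n(x)-\mathcal K\}z\|\prec\|x-x_0\|\|z\|+r\|z\|_V,\qquad\|\{D\mathcal G_n(x)-\mathcal K\}z\|_V\prec\|z\|.$$

**(P3)** $\|\mathcal G_n(x_0)-\mathcal Lx_0\|\prec r$ and $\|\mathcal G_n(x_0)\|_V\prec1$.

Let $\mathcal G^{(i)}$ be $\mathcal G_n$ with subject $i$ deleted from all sums and the factors $1/n$ retained. It also satisfies (P2) and (P3).

*Step 2: solving the equations.* Put $\Phi(x)=x+\mathcal A^{-1}\{\mathcal G_n(x)-\mathcal Lx\}$. Then $D\Phi=\mathcal A^{-1}(D\mathcal G_n-\mathcal K)$, so

$$\|D\Phi(x)z\|_*\prec(\|x-x_0\|+\sqrt r)\|z\|_*,\qquad\|\Phi(x_0)-x_0\|_*\prec\sqrt r.\tag{A.8}$$

Thus w.o.p. $\Phi$ maps $\mathcal U$ into itself and contracts by the factor $r^{1/20}$. The iterates $x_j=\Phi^j(x_0)$ converge to its unique fixed point $\hat x=x_\infty$.

By (P2) and (P3), $\|x_j-x_0\|_V\prec1$ and $\|x_{j+1}-x_0\|\le\frac12\|x_j-x_0\|+O_\prec(r)$, uniformly in $j$. Hence $\|x_j-x_0\|\prec r$ for $j\le\infty$.

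Define $x_j^{(i)}$ and $\hat x^{(i)}$ from $\mathcal G^{(i)}$ in the same way. Any of these points that is undefined or outside $\mathcal U$ is replaced by $x_0$. Then $x_j^{(i)}$ is independent of $O_i$. Set $b_n=E\hat x-x_0$, so that $\|b_n\|\le1$. Its first two components are the $b_n$ of the theorem.

*Step 3: the fixed point is the NPMLE.* Let $q_{ik}$ be the term of subject $i$ in $n\bar q_k$, and let primes mark quantities computed without that subject. Since $y_k-y_k'=-y_ky_k'q_{ik}/n$, the difference $\Xi_i=\mathcal G_n-\mathcal G^{(i)}$ satisfies

$$n\Xi_i=\Delta_i\mathcal E_{Y_i}(\nabla f_i-y_i\nabla\bar q_i,\ y_i)-\frac1n\sum_{k\ne i}y_k\,\mathcal E_{Y_k}(\nabla q_{ik}-q_{ik}y_k'\nabla\bar q_k',\ q_{ik}y_k').\tag{A.9}$$

Consequently, uniformly on $\mathcal U$ and with the error measured in $\|\cdot\|_V$,

$$\Xi_i=\Big(\sum_kW_{ik}^Te_{ik},\,0,\,0\Big)+O_\prec(1/n),\qquad e_{ik}\in R^2,\quad\sum_k|e_{ik}|\prec1/n.\tag{A.10}$$

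In particular $\|\Xi_i\|_V\prec\sqrt p/n$. The contraction property gives

$$\|x_j-x_j^{(i)}\|_*\prec\sqrt p/n,\qquad j\le\infty.\tag{A.11}$$

Independence gives $W_{ik}(\theta_j^{(i)}-\theta_0)\prec r$, while (A.11) gives $W_{ik}(\theta_j-\theta_j^{(i)})\prec p/n$. Therefore, for each fixed $j\le\infty$,

$$\max_{i,k}|W_{ik}(\theta_j-\theta_0)|\prec r.\tag{A.12}$$

A maximizer of $\ell_n^\circ$ exists w.o.p., because $\bar q_k\ge1/C$. By (A.6) it is interior, so it satisfies (A.7). Compare its $\Gamma$ with the third component of $\mathcal G_n(x_0)$, using (A.1), (A.6) and (P3). This gives $\sup|\Gamma|\prec r^{1/8}$, and the total variations of $\Lambda$ and $\Gamma$ are $O_\prec(1)$. The triple therefore lies in $\mathcal U$ and equals $\hat x$.

By (A.12), $\ell_n=\ell_n^\circ$ at this point. Since $\ell_n\le\ell_n^\circ$ everywhere, it is also the unique maximizer of $\ell_n$. Thus w.o.p. $\hat\phi_n$ consists of the first two components of $\hat x$. The same argument identifies $\hat\phi^{(i)}$ with those of $\hat x^{(i)}$.

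*Step 4: the effect of one subject.* Put $z=\hat x-\hat x^{(i)}$. We show that, for each functional $c$,

$$c(z)=\psi_c(O_i)/n+O_\prec(\sqrt r/n).\tag{A.13}$$

The operator $\mathcal A_i=\mathcal L-D\mathcal G^{(i)}(\hat x^{(i)})$ is independent of $O_i$. By (P1) and (P2), it is invertible w.o.p., and $\|\mathcal A_i^{-1}-\mathcal A^{-1}\|_*\prec\sqrt r$.

Let $\mathfrak m=\|z\|+\max_{l,k\ne i}|W_{lk}z_\theta|$. Along the segment from $\hat x^{(i)}$ to $\hat x$, every scalar coefficient in $D\mathcal G^{(i)}$ changes by $O_\prec(\mathfrak m)$. We have $\mathcal L\hat x-\mathcal G^{(i)}(\hat x)=\Xi_i(\hat x)$. Expanding the left side about $\hat x^{(i)}$, and using (A.1) and (A.11), gives

$$\|z-\mathcal A_i^{-1}\Xi_i(\hat x)\|_*\prec\mathfrak m\sqrt p/n.\tag{A.14}$$

Let $c'$ be any linear functional determined by the subjects other than $i$, of norm at most one for $\|\cdot\|_*$. On the first component it acts as a vector $w$ with $|w|\le2$, and $\max_k|W_{ik}w|\prec1$ by independence. Hence (A.10) yields

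$$c'\{\Xi_i(\hat x)\}\prec1/n.\tag{A.15}$$

Apply this to the two coordinates of $a\mapsto W_{lk}(\mathcal A_i^{-1}a)_\theta$ for $l,k\ne i$, whose norms are $O_\prec(\sqrt p)$. Together with (A.14), it gives $\mathfrak m\prec\sqrt p/n+r^2\mathfrak m$. So $\mathfrak m\prec\sqrt p/n$, and the right side of (A.14) is $O_\prec(r^2/n)$. Applying (A.15) to $c(\mathcal A_i^{-1}-\mathcal A^{-1})$ now gives

$$c(z)=c\mathcal A^{-1}\Xi_i(\hat x)+O_\prec(\sqrt r/n).$$

The functional $c\mathcal A^{-1}$ is nonrandom and bounded for $\|\cdot\|$. Its first component $w$ again satisfies $\max_k|W_{ik}w|\prec1$. By (A.12) and (P2), we may replace the parameters in (A.9) by their true values, and the risk-set averages by their population values. This changes $nc\mathcal A^{-1}\Xi_i$ by $O_\prec(r)$, and turns (A.9) into

$$\Delta_i\mathcal E_{Y_i}\Upsilon_i(Y_i)-\frac1n\sum_{k\ne i}\frac{R_i(Y_k)e^{\eta_i(Y_k)}}{\mu_0(Y_k)}\mathcal E_{Y_k}\Upsilon_i(Y_k).$$

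Given $O_i$, the last sum has independent terms and mean $(1-1/n)\int R_ie^{\eta_i}\mathcal E_t\Upsilon_i\,dt$. Its deviation from this mean is $O_\prec(n^{-1/2})$ in the direction $w$. The same bound holds uniformly in the two function components, by symmetrization and Lévy's maximal inequality. Thus $nc\mathcal A^{-1}\Xi_i=c\mathcal A^{-1}\xi(O_i)+O_\prec(r)$, which proves (A.13).

*Step 5: the linear expansion.* Let $U=c(\hat x)-P_n\psi_c$ and $U^{(i)}=c(\hat x^{(i)})-n^{-1}\sum_{l\ne i}\psi_c(O_l)$. These variables have bounded moments of all orders. So (A.13) gives $\|U-U^{(i)}\|_{L_j}\le Cn^\epsilon\sqrt r/n$ for all $j\ge2$ and $\epsilon>0$.

Since $U^{(i)}$ does not involve $O_i$, the $i$th Doob martingale difference $d_i$ of $U$ satisfies $\|d_i\|_{L_j}\le2\|U-U^{(i)}\|_{L_j}$. Burkholder's inequality, $\|\sum d_i\|_{L_j}^2\le C_j\sum\|d_i\|_{L_j}^2$, yields

$$c(\hat x-x_0-b_n)-P_n\psi_c\prec\sqrt{r/n}.\tag{A.16}$$

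This holds simultaneously for the contrasts in $\mathcal C$ and for $\Lambda(t)$ on a grid of mesh $1/n$. To pass to all $t$, use (P1) to write

$$\psi_\Lambda(t)=\{\Delta I(Y\le t)/\mu_0(Y)-t\}+\int_0^t\tilde h(s)\,ds,\qquad\tilde h=h+1-Re^\eta/\mu_0.\tag{A.17}$$

The variables $\tilde h(s)$ are centered and have uniformly bounded moments. Each grid cell contains $O_\prec(1)$ failures, and the jumps of $\hat\Lambda_n$ are at most $C/n$ w.o.p. Hence the $\Lambda$-components of $\hat x$ and $E\hat x$ oscillate by $O_\prec(1/n)$ on each cell. So does $P_n\psi_\Lambda$, by the Cauchy–Schwarz inequality. This proves (5).

For (c), the finite-dimensional limits follow from Lyapunov's theorem. The first term of (A.17) ranges over a bounded class with $L_2$ bracketing numbers at most $C/\delta^2$, uniformly in $n$. Its empirical process is therefore asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorem 2.11.9). For the second term, the increments are at most $|t-s|^{1/2}\|\sqrt nP_n\tilde h\|_{L_2[0,\tau]}$, and this norm is $O_P(1)$. This proves (c).

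*Step 6: the bias.* We approximate $\hat x$ by a polynomial in the empirical measure whose coefficients do not depend on the sample size. For a measure $Q$ of total mass one and an integer $d\ge2$, define $\tilde{\mathcal G}_Q$ by making three replacements in $\mathcal G_n$:

1. Replace $P_n$ by $Q$, in both the outer sum and the risk-set averages.
2. Replace $\nabla f$, $q$ and $\nabla q$ by the degree-$d$ Taylor polynomials of $\nabla g$, $e^g$ and $\nabla e^g$ in $(u,L)$ about $(W(t)\theta_0,t)$.
3. Replace $1/(\bar q-\Gamma)$ by $\sum_{l=0}^d(\mu_0-\bar q+\Gamma)^l/\mu_0^{l+1}$.

Let $\tilde\Phi_Q(x)=x+\mathcal A^{-1}\{\tilde{\mathcal G}_Q(x)-\mathcal Lx\}$, and let $T(Q)=\tilde\Phi_Q^j(x_0)$ for an integer $j\ge2$. By construction, $\tilde\Phi_P(x_0)=x_0$ and $D\tilde\Phi_P(x_0)=0$.

Consider a point $x\in\mathcal U$ that satisfies (A.12) and $\|x-x_0\|\prec r$. Taylor's theorem gives $\|\tilde\Phi_{P_n}(x)-\Phi(x)\|_*\prec\sqrt p\,r^{d+1}$. Choose $d$ so large that $pr^d\le1$. Perturbations of this size then preserve the stated properties of $x$. Induction on $j$ gives

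$$\|T(P_n)-\hat x\|\prec\sqrt p\,r^{d+1}+r^{j/20}.$$

For $d$ and $j$ depending only on $\alpha$, the left side is at most $n^{-2}$ w.o.p.

The operations defining $T$ are integration against $Q$, multiplication, and fixed linear maps. Hence $T(Q)=\int\mathsf k\,dQ^{\otimes l_*}$ for a symmetric kernel $\mathsf k$ of bounded degree $l_*$. By induction, its norm is at most $C\prod\{(1+\|W_{ik}\|)e^{|W_{ik}\theta_0|}\}^C$, where the product runs over pairs of its arguments. Its second moment is thus at most $Cp^C$, even when arguments are repeated. The exceptional event is therefore negligible, and $\|ET(P_n)-E\hat x\|\le Cn^{-2}$.

Group the terms of the V-statistic $T(P_n)$ by their pattern of repeated indices. This shows that its mean is a polynomial in $1/n$, with constant term $T(P)=x_0$. We conclude that, for every $\alpha'<1$, there are coefficients $a_l$ that do not depend on $m$ and satisfy

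$$\Big\|b_m-\sum_{l=1}^{l_*}a_lm^{-l}\Big\|\le Cm^{-2}\quad\text{whenever }m\ge C\text{ and }p\le m^{\alpha'}.\tag{A.18}$$

Here $b_m$ refers to a sample of size $m$ from the same model.

Fix $0<\epsilon<1-\alpha$, and take $\alpha'=1/(1+\epsilon)$ and $m_0=\lceil pn^\epsilon\rceil$. Then (A.18) applies to all $m\ge m_0$. Use it at $m=m_0,2m_0,\dots,l_*m_0$, where $\|b_m\|\le1$. Inverting a fixed Vandermonde matrix gives

$$\|a_l\|\le Cm_0^l.\tag{A.19}$$

We need a sharper bound for $a_1$. Put $Q_s=P+s(\delta_O-P)$. The coefficient of $1/m$ in the mean of the V-statistic is

$$a_1=\binom{l_*}2\{E\mathsf k(O_1,O_1,O_3,\dots,O_{l_*})-T(P)\}=\frac12E\frac{d^2}{ds^2}T(Q_s)\Big|_{s=0}.$$

Because $D\tilde\Phi_P(x_0)=0$, the $j$th and $(j+1)$th iterates of $\tilde\Phi_{Q_s}$ differ by $O(s^{j+1})$. So $T(Q_s)$ solves $\mathcal Lx=\tilde{\mathcal G}_{Q_s}(x)$ up to $O(s^3)$. One differentiation shows that its first derivative at zero is $\mathcal A^{-1}\xi(O)=\psi(O)$. A second gives

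$$\mathcal Aa_1=\frac12E\frac{d^2}{ds^2}\tilde{\mathcal G}_{Q_s}\{x_0+s\psi(O)\}\Big|_{s=0}.\tag{A.20}$$

Pair the first component with a unit vector, or evaluate another component at a time point. Each derivative acts either on a copy of $Q_s$ or on the argument.

- If both act on the argument, all covariates are integrated against $P$. By (C2), the term is at most $C\|\psi\|^2$.
- If one acts on each, the term is at most $\sqrt p\,\|\psi\|$ times a variable with bounded second moment. The factor $\sqrt p$ comes from $|W\psi_\theta|\le\|W\|\|\psi\|$.
- If both act on $Q_s$, the term has bounded mean.

Since $E\|\psi\|^2\le CE\|\xi\|^2\le Cp$, we obtain $\|a_1\|\le Cp$. For $2\epsilon<1-\alpha$, (A.18) and (A.19) now give

$$b_n=a_1/n+O(n^{2\epsilon}p^2/n^2)=a_1/n+o(p/n).\tag{A.21}$$

This completes (b). Finally, apply (5) to the $2p$ coordinates and use $E|P_n\psi_\theta|^2\le Cp/n$. This gives the rate in (a). ∎

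### A.4. Proof of Theorem 3

The weights $w_j=(-1)^{j-1}\binom Jj$ satisfy $\sum_jw_j=1$ and $\sum_jw_jj^l=0$ for $1\le l<J$. Apply (5) to each block. For every $j$, the linear terms of the $j$ blocks average to $P_n\psi_c$. Hence (5) holds for $\hat\phi_{n,J}$ with bias $\sum_jw_jb_{n/j}$. By (A.18) and (A.19),

$$\Big\|\sum_jw_jb_{n/j}\Big\|\le C\{(pn^\epsilon/n)^J+n^{-2}\}.$$

Since $J(1-\alpha)>1/2$, a small $\epsilon$ makes this smaller than $n^{-1/2}$ by a power of $n$. The expansion and the weak convergence follow.

By (A.13) and Step 3, $\max_i|nc(\hat\phi_n-\hat\phi^{(i)})-\psi_c(O_i)|\prec\sqrt r$. Thus $\hat\Sigma(c,c')=P_n\psi_c\psi_{c'}+o_P(1)$. Bounded fourth moments and Chebyshev's inequality complete the proof. ∎

### A.5. Proof of Theorem 4

Let $S(t)=e^{-t}$, $F=1-S$ and $\varsigma=(S,F)^T$. Put $\varsigma_*(t)=\int_0^t\varsigma$ and $\Sigma=\int_0^\tau e^{-t}\varsigma\varsigma^Tdt$. In this example $X$ is independent of $(Y,\Delta)$, and

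$$EX=0,\qquad EXX^T=I,\qquad EX_1X_jX_l=I(j=l\ge2).$$

Also $V=0$ and $E_tZ=0$. Formula (A.22) below gives $\psi_\Gamma=0$ and $\psi_\Lambda(t)=\int_0^te^sdM(s)$. The influence function of $(\beta_j,\gamma_j)$ is $\psi_j=\Sigma^{-1}X_j\int\varsigma\,dM$, with covariance $\Sigma^{-1}$.

Add the $\beta_1$ and $\gamma_1$ coordinates of (A.20). The left side becomes $c(a_1)$. Since $\partial_{u_1}g+\partial_{u_2}g=1$, the function differentiated on the right is, to second order in $s$,

$$Q_s(\Delta X_1)-\int A_s(t)\frac{Q_s\{dN(t)\}}{Q_s\{R(t)e^g\}},\qquad A_s(t)=Q_s\{X_1R(t)e^g\}.$$

Here $g$ is evaluated at $(sW\psi_\theta,\ t+s\psi_\Lambda(t))$, with $\psi=\psi(O)$ held fixed in the integrations.

We have $A_0=0$, and $A_0'=X_1R(t)+e^{-t}\varsigma^T\psi_1$ is bounded. The integrating measure equals $dt$ at $s=0$, and its derivative has bounded total variation. Hence $c(a_1)=-\frac12\int EA_0''(t)\,dt+O(1)$. From

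$$e^{g(u,t)}=1+\varsigma^Tu+\tfrac12(\varsigma^Tu)^2-\tfrac12SF(u_1-u_2)^2+O(|u|^3)$$

and $E\{R(t)\int\varsigma\,dM\}=-e^{-t}\varsigma_*(t)$, we obtain

$$\tfrac12EA_0''(t)=(p-1)e^{-t}\big\{-\varsigma^T\Sigma^{-1}\varsigma_*+\tfrac12\varsigma^T\Sigma^{-1}\varsigma-\tfrac12SF\,(1,-1)\Sigma^{-1}(1,-1)^T\big\}+O(1).$$

With $w=F(\tau)$, direct calculation gives

$$\int_0^\tau e^{-t}\varsigma^T\Sigma^{-1}\varsigma\,dt=2,\quad(1,-1)\Sigma^{-1}(1,-1)^T=\frac{12}{w^3},\quad\int_0^\tau e^{-t}SF\,dt=\frac{w^2}2-\frac{w^3}3.$$

Therefore $c(a_1)=\kappa_0p+O(1)$, where

$$\kappa_0=\tfrac12E\{\varsigma_*(Y)^T\Sigma^{-1}\varsigma_*(Y)\}+3/(e^\tau-1).$$

The theorem follows from (A.21) and Theorem 2. ∎

### A.6. Verification of (P1)–(P3)

*Property (P1).* For $(v,H,G)\in\mathbb X$, put $\zeta=Z^Tv+VH$ and $h=G/\mu_0-E_t\zeta$. The variation of the measure $d\nu/(\mu-\Gamma)$ in this direction is $h\,dt$. The terms containing second derivatives of $g$ cancel, and we find

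$$\mathcal A(v,H,G)=\Big(\int_0^\tau E_t\{Z(\zeta+h)\}d\nu,\quad H-\int_0^\cdot h\,dt,\quad G+\int_\cdot^\tau E_t\{V(\zeta+h)\}d\nu\Big).\tag{A.22}$$

Suppose that this equals $z=(z_1,z_2,z_3)$. Then $\zeta+h=\sigma_{(v,h)}+Vz_2$ and $G=\mu_0E_t(\zeta+h)$. By Fubini's theorem, for every $\mathbf h'=(v',h')$,

$$\mathcal I[\mathbf h',(v,h)]=v'^Tz_1+\int h'z_3\,dt-\int E_t(\sigma_{\mathbf h'}V)z_2\,d\nu.\tag{A.23}$$

By (C5), (A.2) and the Riesz representation theorem, (A.23) has a unique solution, and $|v|+\|h\|_{L_2}\le C\|z\|$.

Conversely, given this solution, define $H$ and $G$ by equating the last two components of (A.22) to $z_2$ and $z_3$. Taking $h'=0$ in (A.23) recovers the first component. Taking $v'=0$ gives $h=G/\mu_0-E_t\zeta$ almost everywhere. So $\mathcal A$ is invertible and $\|(v,H,G)\|\le C\|z\|$. The last identity also gives $|h|\le C\|z\|$. Hence $H-z_2$ and $G-z_3$ are Lipschitz with constant $C\|z\|$. This proves both norm bounds and the formula for $\psi_\Lambda$.

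To identify $c(\psi)$, write $c(\phi)=w^T\theta+\int\iota\,d\Lambda$, where $\iota$ is zero or the indicator of an interval $[0,t]$. Put $\sigma=\sigma_{\mathbf h_c}$. The definition of $\mathbf h_c$, tested against directions $(0,h)$, gives

$$\mu_0(t)E_t\sigma+\int_t^\tau E_s(\sigma V)\,d\nu(s)=\iota(t)\quad\text{a.e.}$$

Use (A.23) with $z=\xi$ and $\mathbf h'=\mathbf h_c$, and interchange the integrals. Then

$$c(\psi)=\mathcal I[\mathbf h_c,(v,h)]+\int\iota\,d\xi_2=\int\Big[\sigma-E_t\sigma+\frac{\iota-\int_t^\tau E_s(\sigma V)d\nu}{\mu_0}\Big]dM=\int\sigma\,dM=\psi_c.$$

*Properties (P2) and (P3).* For an array as in (A.1) and a vector $\delta$, let $I=\{i:|w_i\delta|^2>2C|\delta|^2\log^2n\}$. The second inequality in (A.1) forces $|I|\log^2n\le p$. Splitting the sum over $I$ and its complement gives, uniformly in $\delta$ and unit $v$,

$$n^{-1}\sum_i\min(1,|w_i\delta|)(1+|w_iv|^2)\le C(|\delta|\log n+r^2).\tag{A.24}$$

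Between $x_0$ and $x$, each derivative of $f$ or $q$ in $(u,L)$ changes by $O_\prec\{\min(1,|w_i(\theta-\theta_0)|)+\|x-x_0\|\}$. By (A.1), the quantities $\bar q_k$, $\nabla\bar q_k$ and $\nabla^2\bar q_k$ are $O_\prec(1)$, with matrices measured in operator norm. By (A.24), they change by $O_\prec(\|x-x_0\|+r^2)$.

At $x_0$, these three quantities are within $O_\prec(r)$ of their population values. Indeed, condition on $O_k$ and set aside the $k$th term, which is $O_\prec(p/n)$. In fixed unit directions, the other terms are independent and sub-exponential with constant $e^{CB}$. Bernstein's inequality and nets of the sphere of size $e^{Cp}$ give the bound.

This proves the first part of (P2), and shows that $y_k\le C$ on $\mathcal U$ w.o.p. Apply the chain rule, using (A.1) and (A.24) for the diagonal array in the terms with $f_k$. We obtain

$$\|D\mathcal G_n(x)z\|_V\prec\|z\|,\qquad\|\{D\mathcal G_n(x)-D\mathcal G_n(x_0)\}z\|_V\prec(\|x-x_0\|+r^2)\|z\|.$$

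Also $\|\mathcal Kz\|_V\le C\|z\|$, by (A.22).

It remains to compare $D\mathcal G_n(x_0)$ with $\mathcal K$. For $z=(v,H,G)$, replace the risk-set averages in $D\mathcal G_n(x_0)z$ by their population values, at a cost of $O_\prec(r\|z\|)$. The result has the form

$$P_n\big[\Delta\,\mathcal E_Y\{\Omega(O)(v,H(Y),G(Y))\}\big],$$

and its mean is $\mathcal Kz+O(r\|z\|)$. Here $\Omega$ is a square matrix such that $a^T\Delta\Omega a'$ is sub-exponential with constant $e^{CB}$ for unit vectors $a,a'$.

Split this variable into its positive and negative parts. Apply Bernstein's inequality on the nets and on a time grid of mesh $n^{-2}$, and use monotonicity between grid points. This yields

$$\sup_t\|(P_n-P)\{\Delta I(Y\le t)\Omega\}\|\prec r.$$

Integration by parts against $H$ and $G$ gives $\|\{D\mathcal G_n(x_0)-\mathcal K\}z\|\prec r\|z\|_V$, which completes (P2).

The same replacement and the same use of Bernstein's inequality apply to $\mathcal G_n(x_0)$, whose population value is $P\{\Delta\mathcal E_Y\Upsilon(Y)\}=\mathcal Lx_0$. Its function components have at most $n$ jumps, each $O_\prec(1/n)$. This proves (P3). Deleting one subject changes the mean of each average by a factor $1-1/n$, so the argument also covers $\mathcal G^{(i)}$. ∎
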